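# Structured Matrix Factorization at Any Noise Level via a Virtual Self-Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of the basis in a simplex-structured matrix factorization when a fraction $w$ of the data points lies near each vertex. Existing robustness guarantees require the noise to be small. We show that it may be arbitrarily strong, signal dependent and of unknown distribution, provided that it is centered, has variance at most $\sigma^2$, and is independent across enough groups of coordinates. For a well-conditioned basis and error $O(\delta)$, put $m\asymp\delta^{-1/2}\log(1/w)$. In the strong-noise regime $\sigma^2m\gg1$, we prove that $\Theta(m)$ groups and $(\sigma^2m)^{\Theta(m)}$ data points are necessary and sufficient, the latter up to a polynomial in the dimension. The running time is polynomial in this sample size. If the mixed points have purity at most $d<1$, we also find the exact exponential rate at which the best achievable error decays with the number of groups.**

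***Index Terms*—Matrix factorization, method of moments, pure pixels, sample complexity, self-dictionary.**

## I. Introduction

Many data sets follow the model

$$\mathbf x_\ell=\mathbf A\mathbf s_\ell+\mathbf v_\ell,\qquad \mathbf s_\ell\ge\mathbf 0,\quad \mathbf 1^T\mathbf s_\ell=1,\qquad \ell=1,\dots,L,\tag{1}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ is unknown and $\mathbf v_\ell$ is noise. We use the language of hyperspectral unmixing: $\mathbf x_\ell$ is a pixel, its coordinates are bands, and it is *pure* if $\mathbf s_\ell$ is a unit vector $\mathbf e_n$. When pure pixels exist, the data can serve as their own dictionary, and $\mathbf A$ is estimated by selecting $N$ pixels.

Fu and Ma [1] analyzed such a selection by mixed-norm optimization. For $\|\mathbf v_\ell\|\le\epsilon$, their guarantee is informative when $4\epsilon<(1-d(\mathbf S))\alpha(\mathbf A)$. Here $d(\mathbf S)$ is the largest abundance in a mixed pixel, and $\alpha(\mathbf A)$ is the least distance from a column of $\mathbf A$ to the convex hull of the others. For the penalized formulation used in practice, their bound deteriorates as $L$ grows. This raises two questions. Can more pixels make up for stronger noise when the noise distribution is unknown? And what limit does $d(\mathbf S)$ really impose?

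The guarantees for linear programming and greedy selection [2]–[5] also require small noise. Averaging helps when a fraction $w\le 1/N$ of the pixels lies near each vertex. For Gaussian noise of variance $\sigma^2$, the pseudo-point method of [6] assumes $\sigma\sqrt{\log L}\to0$ and $N=o(\log L/\log\log L)$. The latent polytope methods [7], [8] allow large $N$ and dependent noise, but [8] needs $\sigma=O(\sqrt{w/N})$, which is $O(1/N)$. Deconvolution methods work at a fixed noise level in fixed dimension, for additive noise independent of the signal [9], [10]. The efficient high-order moment methods of [12], [13] treat finite mixtures, whereas the abundances in (1) may have any distribution.

In this paper we answer both questions for noise that is independent across groups of bands. No noise level prevents recovery. For $w=N^{-O(1)}$ and fixed accuracy and conditioning, polynomial time suffices up to $\sigma\asymp1/\sqrt{\log N}$, and beyond this level no estimator succeeds with polynomially many pixels. The only irreducible error comes from limited redundancy among the bands, and $d(\mathbf S)$ determines its exponential rate.

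Several ingredients come from earlier work:

- Calibration through cross moments follows [11].
- Recursive compression of tensor powers is due to Liu and Li [12]; see also [13].
- Reweighting by squared polynomials is the idea of Lasserre's upper bounds [14], and Chebyshev polynomials enter as in the analysis of the Lanczos method.
- Random probing follows [8], and the final selection follows [2].
- The lower bounds use moment matching as in [15], [16].

The key new observation is that the compression works without any rank bound on the moment tensors. Its output can then be turned into a nearly noiseless dictionary that contains nearly pure pixels.

## II. The Virtual Self-Dictionary

The pairs $(\mathbf s_\ell,\mathbf x_\ell)$ are independent copies of a pair $(\mathbf s,\mathbf x)$, and we write $\boldsymbol\mu=\mathbf A\mathbf s$. Norms are Euclidean or spectral unless marked otherwise. We assume that $\|\mathbf a_n\|\le1$ and that each $\mathbf a_n$ is at distance at least $1/\kappa$ from the span of the other columns. Thus the rows $\mathbf f_n^T$ of $\mathbf A^\dagger$ satisfy

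$$s_n=\mathbf f_n^T\boldsymbol\mu,\qquad\|\mathbf f_n\|\le\kappa .$$

The bands are divided into $k$ known groups, and a subscript $(j)$ selects the rows in group $j$.

**(A1)** Given $\mathbf s$, the vectors $\mathbf x_{(1)},\dots,\mathbf x_{(k)}$ are independent, $\mathbb E[\mathbf x|\mathbf s]=\mathbf A\mathbf s$, and $\mathrm{Cov}(\mathbf x|\mathbf s)\preceq\sigma^2\mathbf I$.

**(A2)** $\mathbf A_{(j)}^T\mathbf A_{(j)}\succeq\mathbf A^T\mathbf A/(2k)$ for every $j$.

Section V shows that a random partition satisfies (A2) when no band has large leverage. For the abundances we use either of two conditions.

**(A3)** $\Pr(s_n\ge1-\delta)\ge w$ for every $n$.

**(A4)** $\Pr(\mathbf s=\mathbf e_n)\ge w$ for every $n$, and almost surely either $\mathbf s$ is a unit vector or $\max_ns_n\le d$. Here $1/2\le d\le1$.

The parameter $d$ plays the role of $d(\mathbf S)$. Nothing else is assumed about the law of $\mathbf s$.

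For a polynomial $q=q(\boldsymbol\mu)$ with $\mathbb Eq^2>0$, define the *virtual pixel*

$$\boldsymbol\nu(q)=\frac{\mathbb E[q^2\boldsymbol\mu]}{\mathbb E[q^2]}=\mathbf A\,\mathbf s(q),\qquad \mathbf s(q)=\frac{\mathbb E[q^2\mathbf s]}{\mathbb E[q^2]}.\tag{2}$$

It obeys (1) without noise, and it is nearly pure if $q$ peaks at a vertex. Such peaks require degree of order $\log(1/w)$, and the full space of these polynomials is too large to handle. The algorithm learns a small subspace that contains a peak for every vertex.

Its parameters are $N,\kappa,\delta$ and a degree $m$ with $2m+1\le k$. Merge the groups as evenly as possible so that $k=2m+1$, and split the pixels into $m+2$ equal batches. Put $\tilde{\boldsymbol\mu}=(1,\boldsymbol\mu)$ and

$$\tau=\frac{\delta}{32m^2(11\kappa)^{2m}},\qquad \gamma=41\delta,\qquad J=\lceil2(8N)^{16\kappa^2}\log(20N)\rceil .$$

1. **Calibration.** For $i\ne l$, let $\hat{\mathbf G}_{il}$ be the mean of $\mathbf x_{(i)}\mathbf x_{(l)}^T$ over the first batch. For each pair $i,j$, fix a group $l=l(i,j)\notin\{i,j\}$. Let $\mathbf R_j$ minimize $\max_i\|\mathbf R_{(i)}\hat{\mathbf G}_{jl}-\hat{\mathbf G}_{il}\|$ subject to $\|\mathbf R\|\le2\sqrt k$. Each later pixel yields $k$ vectors $\tilde{\mathbf y}_j=(1,\mathbf R_j\mathbf x_{(j)})$. Moments below are estimated by substituting a different $\tilde{\mathbf y}_j$ for each occurrence of $\tilde{\boldsymbol\mu}$ and averaging over a fresh batch. Matrix estimates are symmetrized.

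2. **Compression.** Set $\boldsymbol\phi_0=1$. For $j=1,\dots,m$, put $\boldsymbol\psi_j=\boldsymbol\phi_{j-1}\otimes\tilde{\boldsymbol\mu}$ and estimate $\mathbb E\boldsymbol\psi_j\boldsymbol\psi_j^T$. Let $\mathbf U_j$ consist of the orthonormal eigenvectors of the estimate with eigenvalues at least $\tau$. Set $\boldsymbol\phi_j=\mathbf U_j^T\boldsymbol\psi_j$.

3. **Probing.** From the last batch, estimate $\boldsymbol\Gamma=\mathbb E\boldsymbol\phi_m\boldsymbol\phi_m^T$ and $\mathbf H_b=\mathbb E\mu_b\boldsymbol\phi_m\boldsymbol\phi_m^T$ for $b=1,\dots,M$. Define $\hat\nu_b(\mathbf c)=\mathbf c^T\hat{\mathbf H}_b\mathbf c/\mathbf c^T\hat{\boldsymbol\Gamma}\mathbf c$. For each of $J$ independent isotropic Gaussian vectors $\mathbf g$, maximize $\mathbf g^T\hat{\boldsymbol\nu}(\mathbf c)$ over $\mathbf c$, which is a generalized eigenvalue problem. Add the resulting $\hat{\boldsymbol\nu}(\mathbf c)$ to a dictionary.

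4. **Selection.** Keep a dictionary point $\mathbf z$ if it is more than $2\gamma$ away from the convex hull of the dictionary points $\mathbf z'$ with $\|\mathbf z'-\mathbf z\|>12\kappa\gamma$. Output a maximal set of kept points with pairwise distances above $26\kappa\gamma$.

In running times, we count eigendecompositions and these convex programs at polynomial cost in exact arithmetic.

## III. Main Results

The *error* of an output $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_N$ is $\max_n\|\hat{\mathbf a}_n-\mathbf a_n\|$ under the best ordering. Let $T_r$ be the Chebyshev polynomial of degree $r$, and define

$$\rho=\frac{1+\sqrt{1-d}}{1-\sqrt{1-d}},\qquad\text{so that}\qquad T_r(2/d-1)=\frac{\rho^r+\rho^{-r}}2 .$$

We use the degree

$$m=\left\lceil\frac{\log(30/w)}{\sqrt\delta}\right\rceil\ \text{ under (A3)},\qquad m=\left\lceil\frac{\log(4/(w\delta))}{2\log\rho}\right\rceil\ \text{ under (A4) with }d<1.\tag{3}$$

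**Theorem 1:** *There is an absolute constant $C$ with the following property. Assume (A1), (A2) and one of the two cases of (3), with $0<\delta\le1/(3000\kappa^2)$ and $k\ge2m+1$. Put*

$$B=M\big(2\kappa(1+\sigma\sqrt m)\big)^m .$$

*Given $\lceil B^C\rceil$ pixels, with probability at least $0.9$ the algorithm runs in time $(8N)^{O(\kappa^2)}B^{O(1)}$ and returns exactly $N$ vectors, with error less than $600\kappa\delta$.*

The noise level affects only the number of pixels and the running time. The error can be far below the noise in any single pixel. The next theorem shows that both the groups and the pixels are needed.

**Theorem 2:** *Let $N\ge3$, $w\le1/(2N)$, $\kappa\ge2$ and $0<h\le1/4$. Let $r\ge1$ be an integer with*

$$D:=T_r\big(2(1+h)/d-1\big)-T_r(2/d-1)\le\frac1{2w},\tag{4}$$

*and let $M\ge N\max\{k,r\}$. In each of the following cases, no estimator has error less than $2h/5$ with probability at least $0.9$ in all models satisfying (A1), (A2) and (A4).*

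*(a) $k\le r$ and $\sigma^2r\ge1/2$. Here $L$ is arbitrary, and all bands may be taken conditionally independent.*

*(b) $\sigma^2r\ge10$ and $L\le\frac14(\sigma^2r/5)^r$. Here $k$ is arbitrary, and the noise may be taken white Gaussian with known variance.*

Since (A4) implies (A3), the case $d=1$ gives lower bounds under (A3). The two theorems match as follows.

**Corollary 1:** *Fix $\kappa\ge2$. There are $c',C'>0$, depending only on $\kappa$, such that the following holds in both cases of (3). Let $N\ge3$, $w\le1/(2N)$ and $\sigma^2m\ge C'$. Let $\delta\le c'$ in the first case and $\delta\le c'(1-d)^2$ in the second. Then error less than $600\kappa\delta$ is achieved with $2m+1$ groups and $M^{C'}(\sigma^2m)^{C'm}$ pixels. For $M\ge N\max\{k,m\}$, no estimator can guarantee it with $k\le c'm$, and none can guarantee it with $L\le(\sigma^2m)^{c'm}$.*

In particular, for fixed small $\delta$ under (A3), the sample complexity is polynomial in $M$ and $1/w$ if and only if $\sigma^2=O(1/\log(1/w))$. For constant $\sigma$ it is $(1/w)^{\Theta(\log\log(1/w))}$, up to a polynomial in $M$.

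The second consequence identifies the role of $d(\mathbf S)$.

**Corollary 2:** *Fix $N\ge3$, $w\le1/(2N)$, $\kappa\ge2$, $\sigma>0$ and $1/2\le d<1$. For $M\ge kN$, let $\mathcal E_k$ be the infimum of the errors that can be guaranteed with probability $0.9$ under (A1), (A2) and (A4), using arbitrarily many pixels. For all large $k$,*

$$\frac{\rho^{-k}}{40\,wk^2}\le\mathcal E_k\le\frac{2400\,\kappa\,\rho^{2-k}}{w}.$$

Thus $\mathcal E_k^{1/k}\to1/\rho$. The rate depends on $d$ alone, and the algorithm attains it.

## IV. Proof of the Theorems

### A. Proof of Theorem 1

Call a quantity *polynomial* if it is at most $B^{O(1)}$, with an absolute constant in the exponent. Since $\rho<6$, (3) gives $1/w,1/\delta\le36^m$. Hence $1/w$, $1/\delta$ and $1/\tau$ are polynomial. After merging groups, we have $k=2m+1$ and $\mathbf A_{(j)}^T\mathbf A_{(j)}\succeq\mathbf A^T\mathbf A/(4k)$. Let $L_1$ be the batch size.

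*Step 1): Moments can be estimated.* Put $\boldsymbol\Sigma=\mathbb E\mathbf s\mathbf s^T$. Given $\mathbf u\in\mathbb R^N$, choose $n$ with $|u_n|=\|\mathbf u\|_\infty$. If $s_n\ge3/4$, then $|\mathbf u^T\mathbf s|\ge|u_n|/2$. Hence $\boldsymbol\Sigma\succeq\frac w{4N}\mathbf I$. Also $\|\mathbf A^\dagger\|\le\kappa\sqrt N$, so every $\mathbf A_{(l)}$ has least singular value at least $1/(2\kappa\sqrt{kN})$.

By (A1), for $i\ne l$ we have $\mathbb E\hat{\mathbf G}_{il}=\mathbf A_{(i)}\boldsymbol\Sigma\mathbf A_{(l)}^T$, and each entry has variance at most $(1+\sigma^2)^2/L_1$. Suppose that all these matrices are within $\eta_0$ of their means. The matrix $\mathbf A\mathbf A_{(j)}^\dagger$ is feasible for the calibration problem, with objective value at most $3\sqrt k\,\eta_0$. Therefore

$$\big\|(\mathbf R_j\mathbf A_{(j)}-\mathbf A)_{(i)}\boldsymbol\Sigma\mathbf A_{(l)}^T\big\|\le6\sqrt k\,\eta_0\quad\text{for all }i,$$

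and so

$$\|\mathbf R_j\mathbf A_{(j)}-\mathbf A\|\le\eta:=48(kN)^{3/2}\kappa\eta_0/w .$$

Condition on a first batch with $\eta\le1/2$. Given $\mathbf s$, the vectors $\tilde{\mathbf y}_j$ of a new pixel are independent. Their means are within $\eta$ of $\tilde{\boldsymbol\mu}$ and have norm at most $2$, and $\mathbb E[\tilde{\mathbf y}_j\tilde{\mathbf y}_j^T|\mathbf s]\preceq(4+4k\sigma^2)\mathbf I$.

Let $\mathbf W$ be a tensor of order $i\le k$ with unit Euclidean norm, and put $\xi=\langle\mathbf W,\tilde{\mathbf y}_1\otimes\dots\otimes\tilde{\mathbf y}_i\rangle$. Then

$$\big|\mathbb E\xi-\mathbb E\langle\mathbf W,\tilde{\boldsymbol\mu}^{\otimes i}\rangle\big|\le k2^k\eta,\qquad\mathbb E\xi^2\le(4+4k\sigma^2)^k.\tag{5}$$

The first bound follows by replacing one factor at a time. The second holds because $\mathbb E[\xi^2|\mathbf s]$ is the quadratic form of $\bigotimes_j\mathbb E[\tilde{\mathbf y}_j\tilde{\mathbf y}_j^T|\mathbf s]$ at $\mathbf W$.

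The second bound is polynomial, and a polynomial $L_1$ makes the first smaller than any prescribed inverse polynomial. By Markov's inequality, a batch of polynomial size therefore estimates polynomially many such moments to any prescribed inverse polynomial accuracy. The tensors may depend on earlier batches. We allow failure probability $1/(20(m+2))$ for each batch, including the first.

*Step 2): The compression is small and retains the powers of every $s_n$.* By induction, $\boldsymbol\psi_j$ and $\boldsymbol\phi_j$ are images of $\tilde{\boldsymbol\mu}^{\otimes j}$ under matrices with orthonormal rows. Hence every matrix entry estimated in the compression and probing stages has the form covered by (5), with order at most $2m+1$. Moreover $\|\boldsymbol\psi_j\|^2\le2^j$.

Suppose $\boldsymbol\phi_{j-1}$ has polynomial dimension. By Step 1, we may assume that $\mathbb E\boldsymbol\psi_j\boldsymbol\psi_j^T$ is estimated within $\tau/2$. Then

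$$\mathbb E\boldsymbol\phi_j\boldsymbol\phi_j^T\succeq\tfrac\tau2\mathbf I,\qquad\mathbb E(\mathbf u^T\boldsymbol\psi_j)^2\le2\tau\|\mathbf u\|^2\ \text{ whenever }\mathbf U_j^T\mathbf u=\mathbf 0.\tag{6}$$

Taking the trace gives $\dim\boldsymbol\phi_j\le2^{j+1}/\tau$. This is polynomial uniformly in $j\le m$, so the induction continues. The estimates are computed through the recursion, without forming any full tensor.

The discarded directions may carry most of the trace, but only the second bound in (6) will be needed. Fix $n$ and $0\le i\le m$, and write

$$s_n^i=\prod_{j=1}^m\mathbf b_j^T\tilde{\boldsymbol\mu},\qquad\mathbf b_j\in\{(0,\mathbf f_n),(1,\mathbf 0)\}.$$

Set $\mathbf c_0=1$ and $\mathbf c_j=\mathbf U_j^T(\mathbf c_{j-1}\otimes\mathbf b_j)$, so that $\|\mathbf c_j\|\le\kappa^j$. The difference

$$(\mathbf c_{j-1}^T\boldsymbol\phi_{j-1})(\mathbf b_j^T\tilde{\boldsymbol\mu})-\mathbf c_j^T\boldsymbol\phi_j=(\mathbf c_{j-1}\otimes\mathbf b_j)^T(\mathbf I-\mathbf U_j\mathbf U_j^T)\boldsymbol\psi_j$$

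has $L^2$ norm at most $\kappa^j\sqrt{2\tau}$ by (6). Each factor $\mathbf b_j^T\tilde{\boldsymbol\mu}$ lies in $[0,1]$, so multiplying by it does not enlarge earlier errors. Consequently,

$$\|s_n^i-\mathbf c_m^T\boldsymbol\phi_m\|_{L^2}\le m\kappa^m\sqrt{2\tau}=11^{-m}\sqrt\delta/4.\tag{7}$$

*Step 3): Nearly pure virtual pixels exist.* We construct a polynomial $p$ of degree at most $m$ such that, for every $n$,

$$\mathbb Ep(s_n)^2\ge1,\qquad\mathbb E(1-s_n)p(s_n)^2\le3\delta\,\mathbb Ep(s_n)^2.\tag{8}$$

Under (A4), take $p(t)=T_m(2t/d-1)$. Since $s_n\in[0,d]\cup\{1\}$, we have $(1-s_n)p(s_n)^2\le1$. Also $\mathbb Ep(s_n)^2\ge w\rho^{2m}/4\ge1/\delta$. This proves (8).

Under (A3), let $m_0=\lfloor\delta^{-1/2}\rfloor$ and $m_1=\lceil\delta^{-1/2}\log(10/w)\rceil$. Take

$$p(t)=F(t)\,T_{m_1}\Big(\frac{2t}{1-2\delta}-1\Big),\qquad F(\cos^2\vartheta)=\frac{\sin^2m_0\vartheta}{m_0^2\sin^2\vartheta}.$$

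The Fejér polynomial $F$ is a convex combination of the $T_j(2t-1)$ with $j<m_0$. Hence $\deg p\le m_0-1+m_1\le m$. On $[0,1]$ we have $0\le F\le1$ and $(1-t)F(t)\le m_0^{-2}\le4\delta$.

For $1-\delta\le t\le1$, we may take $0\le\vartheta\le\frac\pi2\sqrt\delta$. Then $m_0\vartheta\le\pi/2$, so $F(t)\ge4/\pi^2$. On the same interval the argument of $T_{m_1}$ is at least $1+2\delta\ge\cosh\sqrt\delta$, so that factor is at least $5/w$. Thus $p\ge2/w$ there, and $\mathbb Ep(s_n)^2\ge4$. Splitting at $s_n=1-2\delta$ gives

$$\mathbb E(1-s_n)p(s_n)^2\le4\delta+2\delta\,\mathbb Ep(s_n)^2,$$

which proves (8).

For $1/2\le d'\le1$, the Chebyshev recurrence shows that the absolute values of the coefficients of $T_j(2t/d'-1)$ sum to at most $11^j$. This sum is submultiplicative, so for either choice of $p$ it is at most $11^m$. By (7), some linear combination $q_n$ of the entries of $\boldsymbol\phi_m$ satisfies $\|q_n-p(s_n)\|_{L^2}\le\sqrt\delta/4$. With (8) and the triangle inequality,

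$$\|\sqrt{1-s_n}\,q_n\|_{L^2}\le2\sqrt\delta\,\|p(s_n)\|_{L^2},\qquad\|q_n\|_{L^2}\ge\tfrac78\|p(s_n)\|_{L^2}.$$

In the notation of (2), this gives

$$s_n(q_n)\ge1-6\delta.\tag{9}$$

*Step 4): Probing finds them.* Suppose $\boldsymbol\Gamma$ and all $\mathbf H_b$ are estimated within $\zeta\le\tau/4$. Let $\|\mathbf c\|=1$ and $\boldsymbol\nu=\boldsymbol\nu(\mathbf c^T\boldsymbol\phi_m)$. We have $\mathbf c^T(\mathbf H_b-\nu_b\boldsymbol\Gamma)\mathbf c=0$ and $|\nu_b|\le1$, and (6) gives $\mathbf c^T\hat{\boldsymbol\Gamma}\mathbf c\ge\tau/4$. Hence $|\hat\nu_b(\mathbf c)-\nu_b|\le8\zeta/\tau$. An inverse polynomial $\zeta$ therefore ensures that

$$\|\hat{\boldsymbol\nu}(\mathbf c)-\boldsymbol\nu(\mathbf c^T\boldsymbol\phi_m)\|\le\frac\delta{2(\kappa+\sqrt M)}\quad\text{for all }\mathbf c\ne\mathbf 0.\tag{10}$$

In particular, every dictionary point is within $\gamma$ of $\mathrm{conv}(\mathbf A)$.

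The scale of $\mathbf g$ is irrelevant, so let its coordinates have variance $\theta^2=1/(32\log 8N)$. The symmetric set

$$\mathcal K=\{\mathbf u:\ \|\mathbf u\|\le\sqrt M,\ |\mathbf u^T\mathbf a_j|\le1/4\text{ for all }j\}$$

has probability at least $1-\theta^2-2Ne^{-1/(32\theta^2)}\ge1/2$. Shifting the Gaussian density and using symmetry,

$$\Pr(\mathbf g\in\mathbf f_n+\mathcal K)=e^{-\|\mathbf f_n\|^2/(2\theta^2)}\,\mathbb E\big[1_{\mathcal K}(\mathbf g)\cosh(\mathbf f_n^T\mathbf g/\theta^2)\big]\ge\tfrac12(8N)^{-16\kappa^2}.$$

With probability at least $19/20$, each of the $N$ sets $\mathbf f_n+\mathcal K$ thus contains a probe.

Such a probe satisfies $\|\mathbf g\|\le\kappa+\sqrt M$ and $\frac12\le\mathbf g^T(\mathbf a_n-\mathbf a_j)\le\frac32$ for $j\ne n$. Let $q$ be the polynomial that it selects. By optimality, (10) and (9),

$$\tfrac12(1-s_n(q))\le\mathbf g^T(\mathbf a_n-\boldsymbol\nu(q))\le\mathbf g^T(\mathbf a_n-\boldsymbol\nu(q_n))+\delta\le10\delta .$$

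Since $\|\mathbf A\mathbf s-\mathbf a_n\|\le2(1-s_n)$ on the simplex, the dictionary contains a point $\mathbf z_n$ within $41\delta=\gamma$ of $\mathbf a_n$.

*Step 5): Selection returns one point per vertex.* Let $\mathbf z'$ be a dictionary point with $\|\mathbf z'-\mathbf z_n\|>12\kappa\gamma$. It is within $\gamma$ of some $\mathbf A\mathbf s'$ with $\mathbf s'$ in the simplex. Then $\|\mathbf A\mathbf s'-\mathbf a_n\|>10\kappa\gamma$, so $1-s'_n>5\kappa\gamma$ and $\mathbf f_n^T(\mathbf z_n-\mathbf z')>3\kappa\gamma$. The last inequality passes to convex combinations of such points. Hence $\mathbf z_n$ is kept.

Conversely, every dictionary point is within $2\gamma$ of $\mathrm{conv}\{\mathbf z_1,\dots,\mathbf z_N\}$. A kept point must therefore be within $12\kappa\gamma$ of some $\mathbf z_n$, and so within $13\kappa\gamma$ of $\mathbf a_n$.

Distinct vertices are at least $1/\kappa>52\kappa\gamma$ apart. Thus two kept points are within $26\kappa\gamma$ of each other exactly when they belong to the same vertex. The output has $N$ points and error at most $13\kappa\gamma<600\kappa\delta$. The total failure probability is at most $1/10$, and the running time is polynomial in $B$ and $J$. ∎

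### B. Proof of Theorem 2

*Step 1): Matching moments.* Let $t_j=d(1+\cos(j\pi/r))/2$ for $j=0,\dots,r$, and let $\mathcal L_j$ be the Lagrange polynomials of these nodes. Put $\omega_j=\mathcal L_j(1+h)-\mathcal L_j(1)$. Then

$$\sum_j\omega_jp(t_j)=p(1+h)-p(1)\qquad\text{whenever }\deg p\le r.\tag{11}$$

The polynomial $(-1)^j\mathcal L_j$ has positive leading coefficient and all its roots in $[0,d]$. It is therefore nondecreasing on $[d,\infty)$, and $|\omega_j|=(-1)^j\omega_j$. Applying (11) to $T_r(2t/d-1)$ and to the constant $1$ gives $\sum_j|\omega_j|=D$ and $\sum_j\omega_j=0$. So the positive parts $\omega_j^+$ and the negative parts $\omega_j^-$ each sum to $D/2$.

*Step 2): Two models.* In $\mathbb R^N$, let $\bar{\mathbf e}$ be the average of $\mathbf e_2,\dots,\mathbf e_N$, and put

$$\mathbf u(t)=\bar{\mathbf e}+\frac t{1+h}(\mathbf e_1-\bar{\mathbf e}),\qquad R=\|\mathbf e_1-\bar{\mathbf e}\|\in[1,\sqrt{3/2}].$$

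Both models have the vertices $\mathbf e_2,\dots,\mathbf e_N$, each of probability $w$.

- Model 0 has first vertex $\mathbf u(1)$, of probability $w$, and puts mass $w\omega_j^+$ at $\mathbf u(t_j)$.
- Model 1 has first vertex $\mathbf u(1+h)=\mathbf e_1$, of probability $w$, and puts mass $w\omega_j^-$ at $\mathbf u(t_j)$.

In both models the remaining mass $1-Nw-wD/2\ge1/4$ is placed at $\mathbf u(0)$.

Every mixed point has $s_1\le d$ and all other abundances at most $1/2$, so (A4) holds. The basis of Model 1 is the identity. The inverse basis of Model 0 has rows $(1+h)\mathbf e_1^T$ and $\mathbf e_n^T-h\mathbf e_1^T/(N-1)$ for $n\ge2$, all of norm at most $2$.

The vertex $\mathbf e_1$ is at distance at least $hR/(1+h)\ge4h/5$ from every vertex of Model 0. Hence no output has error less than $2h/5$ in both models. By (11), the two measures on the segment have the same moments in $t$ up to order $r$.

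To obtain $M$ bands, stack $i$ copies of the construction, divide by $\sqrt i$, and append zero rows. This embedding is an isometry.

*Step 3): Case (a).* Use $i=r$ copies and merge them evenly into $k$ groups, so that (A2) holds. Pixels at $\mathbf e_2,\dots,\mathbf e_N$ are observed without noise. For a pixel at $\mathbf u(t)$, each copy independently reports $\mathbf e_1/\sqrt r$ with probability $t/(1+h)$, and $\bar{\mathbf e}/\sqrt r$ otherwise.

The mean is correct, and the covariance is at most $R^2\mathbf I/(4r)\preceq\sigma^2\mathbf I$, so (A1) holds. After rotating $\mathbf e_1-\bar{\mathbf e}$ onto a coordinate axis, only one band per copy is random given $\mathbf s$. All bands are then conditionally independent.

The probability of each pattern of reports is a polynomial of degree at most $r$ in $t$. Thus $\mathbf x$ has exactly the same law in both models, which proves (a).

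*Step 4): Case (b).* Use $i=k$ copies and white Gaussian noise of variance $\sigma^2$. Let $P_0,P_1$ be the two laws of $\mathbf x$. Let $\Delta$ be the difference of the two measures on the segment, in the arc length coordinate $v\in[0,R]$.

The density of $P_0$ is at least one quarter of the Gaussian density centered at the image of $\mathbf u(0)$. Gaussian integration therefore gives

$$\chi^2(P_1\|P_0)\le4\iint e^{vv'/\sigma^2}\Delta(\mathrm dv)\Delta(\mathrm dv')=4\sum_{j>r}\frac{(\int v^j\,\mathrm d\Delta)^2}{\sigma^{2j}j!}.$$

Using $|\int v^j\,\mathrm d\Delta|\le R^j$, $j!\ge(j/e)^j$ and $\sigma^2r\ge10$, we obtain

$$\chi^2(P_1\|P_0)\le4\sum_{j>r}\Big(\frac5{\sigma^2r}\Big)^j\le4\Big(\frac5{\sigma^2r}\Big)^r\le\frac1L.$$

The Kullback–Leibler divergence between the laws of the two samples is thus at most $1$. By Pinsker's inequality their total variation distance is below $0.8$. Success with probability $0.9$ in both models is therefore impossible. ∎

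### C. Proof of the Corollaries

We use two bounds. First, $T_r(1+2y)\le e^{2r\sqrt y}$ for $y\ge0$. Second, $T_r'\le r^2T_r$ on $[1,\infty)$, because $T_r'/T_r$ is decreasing there and equals $r^2$ at $1$.

For Corollary 1, sufficiency is Theorem 1. For necessity, take $h=1500\kappa\delta$.

- Under (A3), take $d=1$. Then $D\le e^{2r\sqrt h}$, so (4) holds for $r\le\log(1/(2w))/(2\sqrt h)$.
- Under (A4), a small $c'$ gives $h\le(1-d)^2$. The mean value theorem then gives $D\le4hr^2e^{4r\sqrt{1-d}}\le4\sqrt h\,e^{5r\sqrt{1-d}}$. So (4) holds for $r\le\log(1/(8w\sqrt h))/(5\sqrt{1-d})$.

Recall that $w\le1/6$ and $\log\rho\ge2\sqrt{1-d}$. For small $c'$, both cases allow an integer $r$ with $c_1m\le r\le m$, where $c_1>0$ depends only on $\kappa$. If $\sigma^2m\ge(20/c_1)^2$, then $\sigma^2r\ge10$ and $\frac14(\sigma^2r/5)^r\ge(\sigma^2m)^{r/2}$. Theorem 2 gives both lower bounds.

For Corollary 2, the upper bound is Theorem 1 with $m=\lfloor(k-1)/2\rfloor$ and $\delta=4\rho^{-2m}/w$. For the lower bound, take $r=k$ and $h=\rho^{-k}/(16wk^2)$. For large $k$,

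$$D\le\rho^k\big(e^{4hk^2}-1\big)\le8hk^2\rho^k=\frac1{2w},$$

and Theorem 2(a) applies. ∎

## V. Examples

Suppose all bands are conditionally independent. Let $\lambda$ be the largest leverage of a band, that is, the largest diagonal entry of $\mathbf A\mathbf A^\dagger$. Assign each band to a uniformly random group.

The matrix Chernoff bound [17] states that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\lambda$, with expectation $\mathbf I/k$, has an eigenvalue below $1/(2k)$ with probability at most $Ne^{-1/(8k\lambda)}$. Apply it to the outer products of the rows of an orthonormal basis of the range of $\mathbf A$. It follows that (A2) holds with probability at least $0.99$ if

$$\lambda\le\frac1{8k\log(100kN)}.$$

Now fix $\kappa$ and $\delta$, and let $w=N^{-O(1)}$, so that $k=O(\log N)$ suffices. Assume that $\lambda=O(N/M)$, that the entries of $\mathbf A$ are $O(M^{-1/2})$, and that $M$ exceeds a large multiple of $N\log^2N$. Theorem 1 then covers the following settings with the same algorithm.

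- **Missing entries.** Each entry is seen independently with known probability $\beta$. Dividing the seen entries by $\beta$ and setting the others to zero gives (A1) with $\sigma^2=O(1/(\beta M))$. An average of $O(\log N)$ observed entries per pixel suffices for polynomial-time recovery, although each pixel has $N-1$ degrees of freedom.

- **Photon counts.** For $\mathbf A\ge\mathbf 0$, let $Px_b$ be Poisson with mean $P\mu_b$. Then $\sigma^2=O(1/(P\sqrt M))$, and the expected count per pixel is at most $P\sqrt M$. So $O(\log N)$ photons per pixel suffice for polynomial-time recovery.

- **Strong heavy-tailed noise.** Any centered noise with $\sigma=O(1)$ per band is handled in time $M^{O(1)}N^{O(\log\log N)}$. The noise energy in a pixel may then be $M$ times its signal energy.

## VI. Conclusion

For noise that is independent across groups of bands, pure-pixel factorization has no noise threshold. The noise level sets the number of pixels needed. The redundancy of the bands and the purity of the mixed pixels set the attainable error. A dictionary of virtual pixels meets both limits.

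These are complexity results with large constants, and we make no claim about practical speed. The number of probes is exponential in $\kappa^2$, and optimality is proved for bounded $\kappa$ and large $\sigma^2m$. The best dependence on $\kappa$ remains open.
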